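# Q Cannot Always Play That Game: Zero-Sum Markov Games with a Linear $Q^*$ and Bounded Concentrability Are Hard to Learn, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds for fitted $Q$-iteration in zero-sum Markov games require a function class that is nearly closed under the Bellman operator. We ask whether an efficient algorithm can succeed when the class merely contains $Q^*$. Assuming that pseudorandom generators with constant locality and polynomial stretch exist, the answer is no. This holds even with a generative model, and even when $Q^*$ is bilinear in the actions and exactly linear in $d$ known features.

For every $\delta>0$, we construct games with $S$ states, $d\le S^\delta$, constant action dimension and horizon $O(\log S)$. Their concentrability coefficient is at most $4$ from the sampling distribution and $O(\log^2 S)$ from the initial state. Every algorithm running in time polynomial in $S$ needs more than $\sqrt S/\log^2S$ samples to reach Nash gap $1/5$ with probability $2/3$. Without the time limit, $d^2\operatorname{polylog}S$ samples suffice. If only one player influences the transitions, the same learning problem is solvable in polynomial time with a number of samples independent of $S$.

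## 1 Introduction

We study how to learn an equilibrium of a discounted two-player zero-sum Markov game by approximating its optimal state-action value function $Q^*$. Guarantees for minimax fitted $Q$-iteration are known for finite action sets (Perolat et al., 2015; Fan et al., 2020). Gupta et al. (2026) extended them to continuous actions, using convex-concave function classes to keep the inner minimax problem tractable.

All these bounds contain the inherent Bellman error, which measures how far the Bellman operator can move a function out of the class. This error can be large even when the class contains $Q^*$. It is therefore natural to ask whether an expressive convex-concave class and a good sampling distribution are enough for some efficient method. A candidate is the variant with one gradient step per iteration, whose analysis Gupta et al. leave open.

For one player, finitely many actions and linear features, they are enough, by linear programming. We show that, under a standard cryptographic assumption, they are not enough for two players. In our games, the regression step and the minimax step are both small convex programs, and the sampling distribution covers every policy. Nevertheless, an efficient learner needs a number of samples polynomial in the number of states.

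The closest lower bounds are those of Kane et al. (2022) and Liu et al. (2023), who prove computational hardness for Markov decision processes with linear optimal value functions. Golowich et al. (2024) use cryptography to separate exploration from regression. In those constructions the learner must find rarely visited states and is not given a distribution that covers them. Foster et al. (2022) prove a lower bound under realizability and concentrability, but it is statistical and relies on having only offline data. A simulator removes that statistical obstacle (Mhammedi et al., 2024). Efficient algorithms for games with linear features assume more than realizability, such as linear transitions (Jia et al., 2019; Xie et al., 2020).

- **Contribution 1.** Assuming local pseudorandom generators, we prove that polynomial-time learning of zero-sum games with a linear $Q^*$ requires $S^{1/2-o(1)}$ samples, despite a generative model and polylogarithmic concentrability (Theorem 1). We know of no earlier computational lower bound under these conditions. The hard games can be made to satisfy all nine assumptions of Gupta et al. (Corollary 1).
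- **Contribution 2.** We show that the difficulty is computational and needs both players to influence the transitions (Theorem 2). These upper bounds use known techniques. Together with Theorem 1, they separate zero-sum games from Markov decision processes under identical assumptions.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The probability simplex on $m$ points is $\Delta_m$. For $t\in[-1,1]$, $\operatorname{Rad}(t)$ is the distribution on $\{\pm1\}$ with mean $t$. For a matrix $B$, let
$$\operatorname{val}B=\min_{u\in\Delta_m}\max_{v\in\Delta_m}u^\top Bv.$$
The map $\operatorname{val}$ is monotone in the entries and commutes with adding a constant to all of them.

A game has a set $\mathcal S$ of $S$ states, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. The minimizer chooses $u\in\Delta_m$ and the maximizer chooses $v\in\Delta_m$. The reward $r(s,u,v)\in[-1,1]$ and the transition kernel $P(\cdot\mid s,u,v)$ are bilinear in $(u,v)$. We denote vertices of the two simplices by $a$ and $b$ and call them *vertex actions*.

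The function $Q^*$ is the unique fixed point of the minimax Bellman operator (Shapley, 1953). It has the form $Q^*(s,u,v)=u^\top M^*(s)v$, where
$$M^*(s)_{ab}=r(s,a,b)+\gamma\,\mathbb E\big[V^*(s')\mid s,a,b\big],\qquad V^*(s)=\operatorname{val}M^*(s).\tag{1}$$

Policies are maps $\mathcal S\to\Delta_m$, and $V^{\pi,\mu}$ is the discounted return of a pair of policies. We evaluate a pair by
$$\texttt{NashGap}(\pi,\mu)=\max_{\mu'}V^{\pi,\mu'}(s_0)-\min_{\pi'}V^{\pi',\mu}(s_0).$$

**Remark 1 (Two readings of the model).** These are continuous-action games with a convex-concave $Q^*$. They are also the mixed extensions of finite-action games. Our results apply under either reading.

## 3 Linear Convex-Concave Function Approximation

The architecture of Gupta et al. (2026) is $N^1(s,u)-N^2(s,v)+u^\top M(s)v$. We keep only its last term and make that term linear in the parameters:
$$Q_\theta(s,u,v)=u^\top M_\theta(s)v,\qquad M_\theta(s)_{ab}=\langle\theta,\phi(s,a,b)\rangle,\qquad\theta\in[-1,1]^d.\tag{2}$$
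The features are known and satisfy $\|\phi(s,a,b)\|_1\le1$. For this class, finding a saddle point is a linear program, and least-squares regression is a convex quadratic program.

However, $\theta\mapsto\operatorname{val}M_\theta(s)$ need not be convex or concave. The next lemma exploits this. It gives a matrix whose entries are quadratic in a hidden string $w$, while its value involves arbitrary Boolean functions of $w$, with no loss of scale.

**Lemma 1 (Guessing game).** *Let $\mathcal W=\{\pm1\}^L$ and $\beta=1/(2L)$. Given $p_0,p_1,p_2:\mathcal W\to\{\pm1\}$, put*
$$F=(1-\beta)p_0+\beta p_1p_2.$$
*For all $a,b\in\mathcal W$ there are a polynomial $D_{ab}$ of degree at most two, with coefficient $\ell^1$-norm at most $2$, and a function $\lambda_{ab}\in\{0,\pm p_1,\pm p_2\}$, such that for every $w\in\mathcal W$:*

1. *The matrix with entries $\tfrac12\big(F(a)+F(b)\big)+D_{ab}(w)$ has a saddle point at $(a,b)=(w,w)$, with value $F(w)$.*
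2. *$|D_{ab}(w)-\beta\lambda_{ab}(w)|\le1-\beta$.*

The proof is in Appendix A.1. Each player guesses $w$, and a coordinate on which the guesses differ decides which guess is scored. This device is adapted from the games of Karchmer and Wigderson (1990). Part 2 says that revealing at most one of the bits $p_1(w),p_2(w)$ confines an entry to an interval of length $2(1-\beta)$.

## 4 Hardness of Learning under Realizability

A learner knows $r,\phi,\gamma,s_0$ and a sampling distribution $\sigma$ on $\mathcal S$. It accesses $P$ through a generative model: a *call* at any $(s,u,v)$ returns an independent sample from $P(\cdot\mid s,u,v)$. Calls may be adaptive, and the output policies need not come from the class (2).

**Assumption 1 (Realizability).** There is $\theta^*\in[-1,1]^d$ with $Q^*=Q_{\theta^*}$.

**Assumption 2 (Discounted concentrability).** For a distribution $\nu$ on $\mathcal S$, define
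$$c_j(\nu)=\sup_{\pi^1,\dots,\pi^j}\left\|\frac{\nu P^{\pi^1}\cdots P^{\pi^j}}{\sigma}\right\|_\infty,\qquad C_\nu=(1-\gamma)\sum_{j\ge0}\gamma^jc_j(\nu),$$
where each $\pi^i$ is a joint policy of the two players. Write $C_{s_0}$ when $\nu$ is the point mass at $s_0$. Both $C_\sigma$ and $C_{s_0}$ are at most a known number $C$.

These are the coefficients used by Gupta et al. (2026). Our last assumption is needed only for the lower bound.

**Assumption 3 (Local pseudorandom generators).** There are constants $\tau>0$ and $k_0$, and functions $G_n:\{\pm1\}^n\to\{\pm1\}^{\lceil n^{1+\tau}\rceil}$, with two properties. Each output depends on at most $k_0$ inputs. Every polynomial-size circuit distinguishes $G_n(x)$, for uniform $x$, from a uniform string with advantage $n^{-\omega(1)}$.

This is the usual assumption of polynomial-stretch generators in $\mathsf{NC}^0$. Candidates go back to Goldreich (2000), and it is one of the assumptions of Jain et al. (2021). Daniely and Vardi (2021) use a version of it to prove hardness of supervised learning.

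We can now state the main result. Constants in $O(\cdot)$ may depend on $\delta$ and on the generator.

**Theorem 1.** *Suppose Assumption 3 holds, and let $\delta>0$. There is an integer $m$ such that, for infinitely many $S$, there is a distribution over games with $S$ states and action spaces $\Delta_m$ that has the following properties.*

1. *All games in its support share the same $r,\phi,\gamma,\sigma,s_0$. They satisfy Assumptions 1 and 2 with*
$$d\le S^\delta,\qquad \frac1{1-\gamma}=O(\log S),\qquad C_\sigma\le4,\qquad C_{s_0}=O(\log^2S).$$
*Every matrix $M^*(s)$ has a saddle point in vertex actions.*
2. *Consider any randomized learner that receives the full tables of $r,\phi,\sigma$, runs in time polynomial in $S$, and makes at most $\sqrt S/\log^2S$ calls. It returns policies with $\texttt{NashGap}\le1/5$ with probability at most $1/2+o(1)$.*

Section 5 describes the games, and Appendix A contains the proof. The learner has enough time to run dynamic programming over the entire state space, yet its sample complexity cannot be polynomial in $d$. Gaps of this kind were first studied in supervised learning by Decatur et al. (1997).

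The next theorem identifies what the lower bound depends on.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$:*

1. *There is a learner, not necessarily efficient, that achieves $\texttt{NashGap}\le\epsilon$ with probability at least $0.99$ using $\tilde O(d^2)\cdot\operatorname{poly}\big(m,C,\frac1{1-\gamma},\frac1\epsilon\big)$ calls.*
2. *If $P$ depends on only one player's action, the same guarantee is achieved by solving one linear program of size polynomial in $d,m,C,\frac1{1-\gamma},\frac1\epsilon$.*

The proof is in Appendix C. Part 1 uses Bellman residual minimization with repeated sampling (Baird, 1995). Part 2 combines approximate linear programming (de Farias and Van Roy, 2003; see also Lu and Meyn, 2023) with the linear program for single-controller games (Parthasarathy and Raghavan, 1981). It includes Markov decision processes as a special case.

The search in part 1 would take polynomial time if $\mathsf P=\mathsf{NP}$. Some complexity assumption is therefore unavoidable in Theorem 1.

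**Corollary 1.** *Under Assumption 3, the games of Theorem 1 extend to the state space $[0,1]^{\lceil\log_2S\rceil}$ so that, with the class (2), they satisfy Assumptions 1–9 of Gupta et al. (2026). The Lipschitz constants in the actions are at most $\sqrt m$, and both conclusions of Theorem 1 continue to hold.*

The proof is in Appendix B. If the inherent Bellman error in the bound of Gupta et al. could be replaced by the distance from $Q^*$ to the class, then $d\operatorname{polylog}S$ samples would suffice on these games. Corollary 1 rules this out for every polynomial-time method, including temporal-difference variants, target networks and adaptive sampling. It makes no claim about classes that are closed under the Bellman operator.

## 5 The Hard Games

**Parameters.** Fix an integer $\kappa>2/\delta$, let $n$ be large, and put $N=n^\kappa$. Compose the generators of Assumption 3 a constant number of times and discard surplus outputs. This gives a pseudorandom generator
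$$G:\{\pm1\}^n\to\{\pm1\}^{[N]\times\{0,1,2\}}$$
with some constant locality $k$.

Let $L=3k$. For each $e\in[N]$, choose an $L$-element set $I_e\subset[n]$ and functions $g_{e,i}$ with
$$G(x)_{e,i}=g_{e,i}(x_{I_e}),\qquad i=0,1,2.$$
Both players' vertex actions are the elements of $\mathcal W=\{\pm1\}^L$, so $m=2^L$. Set
$$\beta=\frac1{2L},\qquad J=1+\lceil\log_2N\rceil,\qquad R=1+\Big\lceil\frac{4\ln N}{\beta}\Big\rceil,\qquad H=JR,\qquad\gamma=1-\frac\beta{4J}.$$

A game is determined by a uniform sign $z$ and independent uniform keys $x^1,\dots,x^H\in\{\pm1\}^n$. We call $y^h=G(x^h)$ the *table* of level $h$.

**States.** Level $0$ consists of $s_0$. Level $h\in[H]$ consists of the triples $(h,e,o)$ with $e\in[N]$ and $o=(o_0,o_1,o_2)\in\{\pm1\}^3$. There are also two absorbing states $s_+$ and $s_-$. Thus $S=8HN+3$.

The distribution $\sigma$ gives each absorbing state mass $1/4$. It gives each level mass $1/(2(H+1))$, spread uniformly.

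A level $1\le h<H$ is a *release level* if $J$ divides $h$, and a *relay level* otherwise. Define scales by $A_1=1/4$ and
$$A_{h+1}=\begin{cases}A_h/\gamma,&h\text{ a relay level},\\[4pt]\dfrac{1-\beta}{\gamma(1-\beta/2)}\,A_h,&h\text{ a release level}.\end{cases}\tag{3}$$

**Rewards.** At a state $s=(h,e,o)$, apply Lemma 1 to $p_i=o_i\,g_{e,i}$, and let $F,D_{ab},\lambda_{ab}$ be the resulting functions. They depend on $s$ but not on the keys. Put
$$r(s,a,b)=\tfrac12A_h\big(F(a)+F(b)\big).$$
The reward is $0$ at $s_0$ and $\pm(1-\gamma)$ at $s_\pm$.

**Transitions.** For signs $\zeta$ and $\ell$, the procedure $\operatorname{Enc}_h(\zeta,\ell)$ draws a uniform $e\in[N]$ and a uniform sign $\chi$. It returns the state
$$\big(h,\ e,\ (\zeta\,y^h_{e,0},\ \chi\,y^h_{e,1},\ \chi\ell\,y^h_{e,2})\big).$$
At this state the functions $(p_0,p_1,p_2)$ take the values $(\zeta,\chi,\chi\ell)$ on $x^h_{I_e}$. Hence
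$$F(x^h_{I_e})=(1-\beta)\zeta+\beta\ell.\tag{4}$$

> **Algorithm 1: Sampling the next state under vertex actions $(a,b)$**
>
> **At $s_0$:** set $\zeta=za_1$, where $a_1$ is the first coordinate of $a$, and return $\operatorname{Enc}_1(\zeta,\zeta)$.
>
> **At $(h,e,o)$:** set $D=D_{ab}(x^h_{I_e})$ and $\lambda=\lambda_{ab}(x^h_{I_e})$, and draw $\zeta\sim\operatorname{Rad}\big(\frac{D-\beta\lambda}{1-\beta}\big)$.
>
> 1. *Relay level.* Draw $\ell\sim\operatorname{Rad}(\lambda)$ independently and return $\operatorname{Enc}_{h+1}(\zeta,\ell)$.
> 2. *Release level.* With probability $\beta/2$, return $s_\omega$ with $\omega\sim\operatorname{Rad}(2A_h\lambda/\gamma)$. Otherwise return $\operatorname{Enc}_{h+1}(\zeta,\zeta)$.
> 3. *Level $H$.* Return $s_\omega$ with $\omega\sim\operatorname{Rad}(A_HD/\gamma)$.

**Sources of hardness.** Playing well at $s_0$ requires knowing $z$. Three mechanisms hide it.

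First, the sign $\zeta$ has a mean that is informative about the current key, but it appears only encrypted under the next key. Encrypted states also appear in Golowich et al. (2024).

Second, this chain of keys must end somewhere. Each release level pays out the $\lambda$ part of the value, which exposes at most one generator output and lowers the scale. By level $H$ the signal is too small to detect. A geometrically vanishing signal is also used by Weisz et al. (2021).

Third, lowering the scale forces $\zeta$ into the second argument of $\operatorname{Enc}$, which is the argument that is eventually released. The relay levels protect it by repeatedly splitting it into two shares. A call passes on at most one share, so recovering the sign takes exponentially many calls in $J$.

## 6 Conclusion

Assuming local pseudorandom generators, realizability and concentrability do not suffice for efficient learning in zero-sum Markov games, even with linear features and a generative model. They do suffice statistically, and they suffice computationally when one player controls the transitions. An efficient method for general games, with sample complexity polynomial in $d$ and the other parameters, must therefore use further structure, such as Bellman completeness.

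Two questions remain. Our proof stops near $\sqrt S$ samples, where encryption indices begin to repeat, while tabular methods use $\tilde O(S)$ samples on these games (Zhang et al., 2020). We do not know the optimal exponent. Our construction also uses simultaneous moves and does not settle the turn-based case.

## References

- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *COLT*, 1997.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- J. Fan, Z. Wang, Y. Xie, and Z. Yang. A theoretical analysis of deep Q-learning. *L4DC*, 2020.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
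- O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC* TR00-090, 2000.
- N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.
- K. Gupta, J. Li, C. Armstrong, L. Peters, R. E. Allen, U. Topcu, and D. Fridovich-Keil. Q can play that game: Online fitted Q-iteration for continuous-action zero-sum Markov games with convex-concave function approximation. arXiv, October 2026.
- A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- Z. Jia, L. F. Yang, and M. Wang. Feature-based Q-learning for two-player stochastic games. arXiv:1906.00423, 2019.
- D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
- M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 1990.
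- S. Liu, G. Mahajan, D. Kane, S. Lovett, G. Weisz, and C. Szepesvári. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.
- F. Lu and S. Meyn. Convex Q learning in a stochastic environment: Extended version. arXiv:2309.05105, 2023.
- Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- T. Parthasarathy and T. E. S. Raghavan. An orderfield property for stochastic games when one player controls transition probabilities. *Journal of Optimization Theory and Applications*, 1981.
- J. Perolat, B. Scherrer, B. Piot, and O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. *ICML*, 2015.
- L. S. Shapley. Stochastic games. *PNAS*, 1953.
- G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
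- Q. Xie, Y. Chen, Z. Wang, and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.
- K. Zhang, S. Kakade, T. Başar, and L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.

## Appendix A: Proof of Theorem 1

We first prove Lemma 1 and verify part 1 of the theorem. We then show that an efficient learner cannot predict $z$.

### A.1 The Guessing Game

*Proof of Lemma 1.* If $a=b$, take $D_{ab}=\lambda_{ab}=0$. Otherwise, let $j$ be the first coordinate with $a_j\ne b_j$. For $t\in\{a,b\}$, define
$$\alpha_t(w)=\frac{1+t_jw_j}{2}\cdot\frac1L\sum_{i=1}^L\frac{1+t_iw_i}{2}.$$
Each $\alpha_t$ has degree at most two and coefficient $\ell^1$-norm at most $1$. It takes values in $\{0,1/L,\dots,1\}$ and equals $1$ exactly when $w=t$. At most one of $\alpha_a(w)$ and $\alpha_b(w)$ is nonzero. Put
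$$D_{ab}=\tfrac12|F(a)-F(b)|\,(\alpha_b-\alpha_a).$$
Since $|F|\le1$, the coefficient bound holds and $|D_{ab}|\le1$.

If $b=w$, the matrix entry is $\max\{F(a),F(w)\}\ge F(w)$. If $a=w$, it is $\min\{F(w),F(b)\}\le F(w)$. This proves part 1.

For part 2, suppose first that $p_1p_2$ has the same value at $a$ and $b$. Then $\frac12|F(a)-F(b)|\le1-\beta$, and $\lambda_{ab}=0$ works.

Otherwise, choose $i\in\{1,2\}$ with $p_i(a)\ne p_i(b)$ and set $\lambda_{ab}=p_i(b)\,p_i$. If $\lambda_{ab}(w)=1$, then $w\ne a$, so $\alpha_a(w)\le1-1/L=1-2\beta$. Hence
$$-1+2\beta\le D_{ab}(w)\le1,$$
which is the required bound. If $\lambda_{ab}(w)=-1$, then $w\ne b$, and symmetrically $-1\le D_{ab}(w)\le1-2\beta$. ∎

### A.2 Realizability and Concentrability

**Scales.** We have $\beta\le1/6$ and $\gamma^J\ge1-\beta/4$. From the first level of a block of $J$ levels to the first level of the next block, (3) multiplies the scale by
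$$\gamma^{-J}\,\frac{1-\beta}{1-\beta/2}\le\frac{1-\beta/2}{1-\beta/4}\le1-\frac\beta4.$$
Within a block, $A_h/\gamma$ is at most $\gamma^{-J}\le24/23$ times the block's first scale. Consequently,
$$\frac{A_h}{\gamma}\le\frac13\quad\text{for all }h,\qquad\frac{A_H}{\gamma}\le\Big(1-\frac\beta4\Big)^{R-1}\le\frac1N.\tag{5}$$
Together with part 2 of Lemma 1, this shows that every mean in Algorithm 1 lies in $[-1,1]$.

**Lemma 2.** *We have $M^*(s_\pm)_{ab}=\pm1$ and $M^*(s_0)_{ab}=\gamma za_1/4$. At $s=(h,e,o)$,*
$$M^*(s)_{ab}=A_h\Big(\tfrac12\big(F(a)+F(b)\big)+D_{ab}(x^h_{I_e})\Big),\qquad V^*(s)=A_hF(x^h_{I_e}).\tag{6}$$

*Proof.* The claim at $s_\pm$ follows from (1). We prove (6) by backward induction on $h$. By (1) and part 1 of Lemma 1, it suffices to show that $\gamma\,\mathbb EV^*(s')=A_hD$, in the notation of Algorithm 1.

At level $H$ this is immediate. At a relay level, (3), (4) and the induction hypothesis give
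$$\gamma\,\mathbb EV^*(s')=\gamma A_{h+1}\big((1-\beta)\mathbb E\zeta+\beta\lambda\big)=A_hD.$$
At a release level they give
$$\gamma\,\mathbb EV^*(s')=\beta A_h\lambda+\gamma\Big(1-\frac\beta2\Big)A_{h+1}\mathbb E\zeta=\beta A_h\lambda+A_h(D-\beta\lambda)=A_hD.$$
Finally, the successor of $s_0$ has value $A_1za_1$ by (4). ∎

**Features.** Let $\theta^*$ list $1$, $z$, and all multilinear monomials of degree one or two in each single key $x^h$. Then $\theta^*\in\{\pm1\}^d$, and $d\le2+Hn^2\le S^\delta$ for large $n$.

By Lemma 2, each $M^*(s)_{ab}$ is a linear combination of the coordinates of $\theta^*$, with coefficients independent of $z$ and the keys. Let $\phi(s,a,b)$ be this coefficient vector. Its $\ell^1$-norm is at most $3A_h\le1$ at level $h\ge1$, and at most $1$ at $s_0$ and $s_\pm$. Assumption 1 follows. Lemmas 1 and 2 also give saddle points in vertex actions.

**Concentrability.** Every transition from level $h$ goes to level $h+1$ or to an absorbing state. Since $e$ and $\chi$ are uniform, it reaches any given state of level $h+1$ with probability at most $1/(2N)$. This is four times the uniform probability on that level.

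Starting from $\sigma$, under any policies, no level ever has mass above $1/(2(H+1))$. Every non-absorbing state therefore has density at most $4$ relative to $\sigma$. So do the absorbing states, because $\sigma(s_\pm)=1/4$. Thus $C_\sigma\le4$.

Starting from $s_0$, each level has mass at most $1$, and the same argument gives $C_{s_0}\le8(H+1)$. Since $J=O(\log N)$ and $H=O(\log^2N)$, part 1 of Theorem 1 is proved.

### A.3 From a Small Nash Gap to a Guess of $z$

Let the learner return $(\pi,\mu)$, and let $\bar a$ be the mean of $a_1$ under $\pi(s_0)$. If the maximizer plays optimally, the return from each successor of $s_0$ is at least its value. Also $\min_{\pi'}V^{\pi',\mu}(s_0)\le V^*(s_0)=-\gamma/4$. Lemma 2 therefore gives
$$\texttt{NashGap}(\pi,\mu)\ge\frac\gamma4(1+z\bar a).$$
Because $\gamma>4/5$, a gap of at most $1/5$ implies $z\bar a<0$. Put $\hat z=-\operatorname{sign}(\bar a)$, with ties broken arbitrarily. It remains to prove
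$$\Pr[\hat z=z]\le\tfrac12+o(1).\tag{7}$$

Let $T=\lfloor\sqrt S/\log^2S\rfloor$. Then $T=o(\sqrt N)$, and $T<2^J$ for large $n$. We may assume that all calls use vertex actions, since the learner can draw $a\sim u$ and $b\sim v$ itself.

Draw uniform indices $e_1,\dots,e_T\in[N]$ in advance, and let call $t$ use $e_t$ if it invokes $\operatorname{Enc}$. These indices are distinct except with probability at most $T^2/N=o(1)$. From now on we fix distinct values for them. The bounds below are uniform over this choice.

### A.4 Removing One Level

Say that a level $0\le h<H$ is *blinded* if calls at that level draw $\zeta$ uniformly. Level $H$ is blinded if its calls draw $\omega$ uniformly.

A blinded level $h\ge1$ uses its key only through $\lambda$. By Lemma 1, $\lambda$ is either $0$ or $\pm y^h_{e,i}$ with $i\in\{1,2\}$. The case, the sign and the indices are determined by the call. A blinded level can thus be run from an arbitrary table $y^h$, without a key. It never reads the entries $y^h_{e,0}$.

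Define two families of experiments.

- In $\mathsf E_h$, for $1\le h\le H+1$, levels $h,\dots,H$ are blinded and the tables $y^h,\dots,y^H$ are independent and uniform. Thus $\mathsf E_{H+1}$ is the real game.
- Experiment $\mathsf E'_h$, for $0\le h\le H$, is $\mathsf E_{h+1}$ with level $h$ also blinded.

**Lemma 3.** *For $0\le h<H$, the pair consisting of $z$ and the learner's view has the same law in $\mathsf E_{h+1}$ and in $\mathsf E'_h$.*

*Proof.* Fix $z$, the keys $x^1,\dots,x^h$, and the learner's random bits. Fix also a sequence of answers, which then determines all the calls. The probability of this sequence is a product of one likelihood factor per call, averaged over the uniform tables $y^{h+1},\dots,y^H$. We show that this average is the same in both experiments.

*Step 1: the factors.* Write $\lambda_t$ for the value of $\lambda$ in call $t$, and $\bar\zeta_t$ for the mean of its $\zeta$. At levels greater than $h$ we have $\bar\zeta_t=0$. At level $h$, it is a fixed number in $\mathsf E_{h+1}$ and zero in $\mathsf E'_h$. This is the only difference between the experiments.

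Suppose call $t$ is at a level $i$ with $h\le i<H$ and has answer $(i+1,e_t,o)$. Put
$$U_t=o_0\,y^{i+1}_{e_t,0},\qquad W_t=o_1o_2\,y^{i+1}_{e_t,1}\,y^{i+1}_{e_t,2}.$$
The procedure $\operatorname{Enc}_{i+1}(\zeta,\ell)$ gives this answer with probability $1/2$ if $(\zeta,\ell)=(U_t,W_t)$, and with probability zero otherwise. Up to a constant depending only on the level, the factor is
$$\begin{cases}(1+\bar\zeta_tU_t)(1+\lambda_tW_t),&\text{at a relay level},\\ 1+\bar\zeta_tU_t+\bar\zeta_tW_t+U_tW_t,&\text{at level $0$ or a release level}.\end{cases}$$

An answer $s_\omega$ at a release level $i$ has a factor proportional to $1+2\omega A_i\lambda_t/\gamma$. Calls at levels less than $h$, at level $H$, or at absorbing states contribute constants that are equal in the two experiments.

*Step 2: averaging the entries with second index $0$.* The entry $y^{i+1}_{e_t,0}$ occurs in no factor other than that of call $t$. Indeed, the indices $e_t$ are distinct, and no $\lambda_t$ reads such an entry. Averaging over these entries replaces the two displayed factors by
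$$1+\lambda_tW_t\qquad\text{and}\qquad1+\bar\zeta_tW_t,$$
respectively. If $h$ is a relay level, no nonzero $\bar\zeta_t$ remains, and the lemma follows.

*Step 3: counting shares.* Otherwise $J$ divides $h$, so $h+J\le H$. Up to normalization, every nonconstant factor now has the form $1+(\text{constant})\cdot(\text{monomial in the tables})$. The monomials are as follows.

| Level of call $t$ | Monomial |
|---|---|
| $h$ | $y^{h+1}_{e_t,1}\,y^{h+1}_{e_t,2}$ |
| $i$ with $h<i<h+J$ | one entry of $y^i$, times $y^{i+1}_{e_t,1}\,y^{i+1}_{e_t,2}$ |
| $h+J$ | one entry of $y^{h+J}$ |
| greater than $h+J$ | contains no entry of $y^{h+1},\dots,y^{h+J}$ |

Expand the product. Each term corresponds to a set of calls, and has mean zero unless every table entry occurs in it an even number of times. Consider a term with nonzero mean, and let $q_i$ be the number of its calls at level $i$.

For $h\le i<h+J$, these $q_i$ calls contribute $2q_i$ distinct entries of $y^{i+1}$. Each such entry must occur again, and it can do so only in a call at level $i+1$. Each call at that level supplies just one entry of $y^{i+1}$. Hence $q_{i+1}\ge2q_i$, and
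$$2^Jq_h\le q_{h+J}\le T<2^J.$$
So $q_h=0$. No term with nonzero mean involves the coefficients $\bar\zeta_t$ of level $h$, and the two averages agree. ∎

### A.5 Propagation Across Levels

By (5), a call at level $H$ has distributions within total variation distance $1/N$ in $\mathsf E_{H+1}$ and $\mathsf E'_H$. The probabilities of $\hat z=z$ in these experiments therefore differ by at most $T/N$.

For $1\le h\le H$, the experiments $\mathsf E'_h$ and $\mathsf E_h$ differ only in whether $y^h$ is $G(x^h)$ or uniform. Neither uses $x^h$ in any other way. Given a challenge table, a distinguisher can do the following:

1. Sample $z$, the keys $x^1,\dots,x^{h-1}$, and uniform tables $y^{h+1},\dots,y^H$.
2. Run the learner, using the challenge as $y^h$ and blinding levels $h,\dots,H$.
3. Accept if $\hat z=z$.

Since $S$ is polynomial in $n$, this is a polynomial-size circuit, up to exponentially small error in sampling rational probabilities. Its advantage is thus $n^{-\omega(1)}$. The bound is uniform over $h$ and $e_1,\dots,e_T$, because their worst values can be built into the circuit.

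Now follow the chain
$$\mathsf E_{H+1},\ \mathsf E'_H,\ \mathsf E_H,\ \mathsf E'_{H-1},\ \dots,\ \mathsf E_1,\ \mathsf E'_0,$$
using Lemma 3 for every step from $\mathsf E_{h+1}$ to $\mathsf E'_h$ with $h<H$. The last experiment never uses $z$, so there $\Pr[\hat z=z]=1/2$. Adding back the probability of a repeated index, we obtain in the real game
$$\Pr[\hat z=z]\le\frac12+\frac{T^2}{N}+\frac TN+H\,n^{-\omega(1)}=\frac12+o(1).$$
This is (7), and Theorem 1 follows. ∎

## Appendix B: Proof of Corollary 1

Let $q=\lceil\log_2S\rceil$. Fix a surjection $\iota:\{0,1\}^q\to\mathcal S$, and identify each state with one of its preimages. For $s\in[0,1]^q$, round the coordinates independently and without bias, then apply $\iota$ to obtain a random state $\tilde s$. Define $r,\phi,P$ at $s$ as the expectations of their values at $\tilde s$.

Successor states always lie in the original finite set, on which the game is unchanged. Hence
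$$Q^*(s,u,v)=\mathbb E\,Q^*(\tilde s,u,v)=Q_{\theta^*}(s,u,v).$$
The distribution $\sigma$, the concentrability coefficients and the Nash gap at $s_0$ are unchanged. Here $S$ still counts the original states, and the statement about saddle points in vertex actions refers to them.

We check the assumptions of Gupta et al. (2026) in their numbering, taking Lebesgue measure within the affine hull of each action simplex.

- **Assumptions 1–3.** The spaces are compact and convex. The reward and the transition probabilities are polynomials in $(s,u,v)$. They are bounded by $1$ and bilinear in the actions, hence $\sqrt m$-Lipschitz in each action.
- **Assumptions 4–5.** Sample actions uniformly. Their density is a positive constant, and a product of simplices satisfies the required volume bound with a constant depending only on $m$.
- **Assumptions 6–7.** Every $Q_\theta$ is bounded by $1$, bilinear, and $\sqrt m$-Lipschitz in each action. Linear programming supplies an exact minimax oracle.
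- **Assumptions 8–9.** We have $C_\sigma\le4$, and the bilinear function $Q^*(s,\cdot,\cdot)$ has a saddle point in $\Delta_m\times\Delta_m$ at every $s$.

At a rational point $s$, the extended $r$ and $\phi$ are computable in time polynomial in $S$ and the length of $s$. A call at $s$ is simulated by drawing $\tilde s$ and making one call to the finite game. Any learner for the extended game thus yields a learner for the finite game with the same number of calls and polynomial overhead, so Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 2

### C.1 Error Propagation

Suppose $f,g:\mathcal S\to[0,\infty)$ satisfy
$$f(s)\le g(s)+\gamma\max_{a,b}\mathbb E[f(s')\mid s,a,b].$$
Iterating this inequality under the joint policy that attains the maximum gives
$$\mathbb E_\nu f\le\frac{C_\nu}{1-\gamma}\,\mathbb E_\sigma g.\tag{8}$$

Given matrices $B(s)$, let $(\pi,\mu)$ play a saddle point of $B(s)$ at every state, and put $E(s)=\max_{a,b}|B(s)_{ab}-M^*(s)_{ab}|$. Then $Q^*(s,\pi(s),v)\le V^*(s)+2E(s)$ for every $v$. Thus (8) applies to $f=(V^{\pi,\mu'}-V^*)_+$ and $g=2E$, for every $\mu'$. Adding the symmetric bound gives, as in Corollary 1 of Gupta et al. (2026),
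$$\texttt{NashGap}(\pi,\mu)\le\frac{4C}{1-\gamma}\,\mathbb E_\sigma E.\tag{9}$$

### C.2 Estimation

For part 1, let $B_\theta=M_\theta$. For part 2, assume by symmetry that $P$ does not depend on $b$. Fix a vertex action $b_0$ and let
$$B_\theta(s)_{ab}=r(s,a,b)+M_\theta(s)_{ab_0}-r(s,a,b_0).$$
In both cases $B_{\theta^*}=M^*$ by (1). The entries of $B_\theta$ are affine in $\theta$, bounded by $3$, and $1$-Lipschitz in $\|\theta\|_\infty$.

Define the residual
$$\varepsilon_\theta(s,a,b)=B_\theta(s)_{ab}-r(s,a,b)-\gamma\,\mathbb E[\operatorname{val}B_\theta(s')\mid s,a,b],$$
which vanishes at $\theta^*$. Subtracting (1) gives
$$B_\theta(s)_{ab}-M^*(s)_{ab}=\varepsilon_\theta(s,a,b)+\gamma\,\mathbb E\big[\operatorname{val}B_\theta(s')-\operatorname{val}M^*(s')\mid s,a,b\big].\tag{10}$$

We will estimate three functionals:
$$\Phi(\theta)=\mathbb E_\sigma\max_{a,b}|\varepsilon_\theta|,\qquad\Phi_+(\theta)=\mathbb E_\sigma\max_{a,b}(\varepsilon_\theta)_+,\qquad\Psi(\theta)=\frac1{m^2}\,\mathbb E_\sigma\sum_{a,b}B_\theta(s)_{ab}.$$
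Put $\eta=\epsilon(1-\gamma)^2/(24m^2C^2)$. Draw $K$ states from $\sigma$, and draw $K$ successors for each of these states and each pair $(a,b)$. This takes $m^2K^2$ calls. Replacing expectations by sample averages defines $\hat\Phi,\hat\Phi_+,\hat\Psi$.

All six functionals are $2$-Lipschitz in $\theta$. Apply Hoeffding's inequality to the inner and outer averages, with a union bound over an $\eta/8$-net of $[-1,1]^d$. For $K=\tilde O(d/\eta^2)$, with probability at least $0.99$, all three estimates are within $\eta$ of their targets for every $\theta$. We work on this event.

### C.3 The Two Learners

**Part 1.** Let $\hat\theta$ minimize $\hat\Phi$ over an $\eta$-net of the cube. Then $\hat\Phi(\hat\theta)\le3\eta$, so $\Phi(\hat\theta)\le4\eta$. With $B=B_{\hat\theta}$, equations (10) and (8) give $\mathbb E_\sigma E\le4C\eta/(1-\gamma)$. By (9), the Nash gap is at most $\epsilon$.

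**Part 2.** Let $\hat\theta$ maximize $\hat\Psi$ over the cube subject to $\hat\Phi_+\le\eta$. To see that this is a linear program, note that $\operatorname{val}B_\theta(s')$ is the largest $t$ for which some $v\in\Delta_m$ satisfies
$$t\le\sum_bv_b\,r(s',a,b)+M_\theta(s')_{ab_0}-r(s',a,b_0)\qquad\text{for all }a.$$
These constraints are linear in $(t,v,\theta)$. Since $\hat\Phi_+$ is nonincreasing in the successor values, we may introduce one pair $(t,v)$ for each sampled successor. One further variable for each sampled state represents the maximum of the positive parts.

The parameter $\theta^*$ is feasible. Therefore
$$\Phi_+(\hat\theta)\le2\eta,\qquad\Psi(\hat\theta)\ge\Psi(\theta^*)-2\eta.$$
Let $E_+(s)=\max_{a,b}\big(B_{\hat\theta}(s)_{ab}-M^*(s)_{ab}\big)_+$. By (10), monotonicity of $\operatorname{val}$, and (8),
$$\mathbb E_\sigma E_+\le\frac{2C\eta}{1-\gamma}.$$
Applying $|t|=2t_+-t$ to each entry and summing gives, for $B=B_{\hat\theta}$,
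$$\mathbb E_\sigma E\le m^2\big(2\,\mathbb E_\sigma E_++2\eta\big)\le\frac{6m^2C\eta}{1-\gamma}.$$
By (9), the Nash gap is at most $\epsilon$. ∎
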